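# Projectivity in Markov Logic Networks with Quantifiers and Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov Logic Network (MLN) is projective if the probability of a sub-structure does not depend on the size of the surrounding domain. Malhotra and Serafini characterized projectivity for quantifier-free two-variable formulas with finite weights. We characterize it for formulas over unary and binary predicates that have any number of free variables and contain arbitrary subformulas from C², the two-variable logic with counting. Such an MLN is projective exactly when it defines a Relational Block Model (RBM), and we give an explicit criterion for this. Under universal two-variable hard constraints, the projective MLNs are mixtures of RBMs with shared parameters. For C² MLNs with arbitrary C² hard constraints, they are explicit finite mixtures of block models with hidden blocks. Finally, we show that projectivity is coNEXPTIME-complete for two-variable first-order MLNs with finite weights, decidable with counting, and undecidable with three variables.

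## 1 Introduction

A relational model is often trained on one domain and queried on another of a different size. Projectivity [6,15] guarantees that this change does not affect the distribution on any fixed set of objects. Malhotra and Serafini [11] proved that a quantifier-free two-variable MLN with finite weights is projective if and only if certain sums $f_{ij}$, one for each pair of 1-types, are all equal. Equivalently, the MLN defines an RBM.

Markov logic was introduced with quantifiers and hard constraints [14]. The examples in [14] already include "friends of friends are friends", which has three variables, and "friendless people smoke", which has a quantifier. The proof in [11] does not extend to quantifiers. It uses the fact that the weight of a world factors out of the weights of its extensions, whereas a new element can change the truth of a quantified formula at every old element.

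We study MLNs whose weighted formulas are Boolean combinations of C² formulas, in any number of free variables. This class contains both examples above. We prove the following.

- Without hard constraints, such an MLN is projective if and only if it defines an RBM. This is equivalent to three explicit conditions, of which only the condition of [11] remains in the quantifier-free two-variable case (Theorem 3).
- With a universal two-variable hard constraint, it is projective if and only if it is a mixture of RBMs with shared parameters, one for each maximal set of compatible 1-types (Theorem 2).
- A C² MLN with an arbitrary C² hard constraint is projective if and only if it equals a finite mixture of hidden block models that can be read off its weights (Theorem 1). Hidden blocks are unavoidable here.
- Without hard constraints, projectivity is coNEXPTIME-complete for FO², decidable for C², and undecidable for FO³ (Theorem 4).

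After reviewing related work and notation, we derive a normal form in Section 4. Section 5 proves the mixture representation, and Section 6 removes the hidden blocks when the hard constraint is universal. Section 7 compares the results with the known criterion, and Section 8 treats the decision problem.

## 2 Related Work

Shalizi and Rinaldo [15] characterized projective exponential families through their sufficient statistics. Jaeger and Schulte found projective fragments of several relational languages [6], and later represented all projective families by exchangeable arrays [7]. That representation does not say which families an MLN can define.

The closest work is [11], from which we take the RBM and the parameters $s_i,t_{ijl},f_{ij}$. Weitkämper [17] characterized the projective families of the generalised distribution semantics and named general projective MLNs as an open direction. Other recent work concerns generalization across domain sizes [3] and the limiting behaviour of MLNs [9,16]. The logic C² is a standard setting for lifted inference [10]. We know of no earlier characterization of projectivity for MLNs with quantifiers.

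Several of our tools are borrowed. Colours are the 1-types of a Scott normal form, and the treatment of "kings" in Section 8 follows [5]. Saturated worlds are a form of the extension axioms [4]. The polynomial estimate in Lemma 4 is the symmetrization argument of Nisan and Szegedy [13].

## 3 Background

**Worlds.** The vocabulary consists of finitely many unary and binary predicates, and equality. Let $U$ be the set of 1-types. Let $L$ be the set of *labels* (2-tables), that is, truth assignments to the atoms containing both $x$ and $y$. Exchanging $x$ and $y$ turns $l$ into $\bar l$. A world on $[n]$ gives each element a 1-type and each pair of distinct elements a label $l_{xy}=\overline{l_{yx}}$.

**Markov logic networks.** C² is two-variable first-order logic with the quantifiers $\exists^{\ge m}$. A *BC² formula* is a Boolean combination of formulas $\theta(x_a,x_b)$ with $\theta\in\mathrm C^2$.

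An MLN $\Phi$ consists of finitely many BC² formulas $\phi$ with multiplicative weights $\lambda_\phi>0$, and a C² sentence $\Gamma$, the *hard constraint*. We assume that $\Gamma$ has models of every size $n\ge1$. Let $k\ge2$ bound the number of free variables in a formula. With $N(\phi,\omega)$ the number of true groundings of $\phi$, put
$$W(\omega)=\mathbf 1[\omega\models\Gamma]\prod_\phi\lambda_\phi^{N(\phi,\omega)},\qquad P^{(n)}(\omega)=\frac{W(\omega)}{Z(n)},$$
where $Z(n)$ normalizes. We omit $n$ when it is clear. We call $\Gamma$ *universal* if it is $\forall x\forall y\,\theta$ with $\theta$ quantifier-free. This includes $\Gamma=\top$.

**Projectivity and block models.** $\Phi$ is *projective* if the marginal of $P^{(n)}$ on $[m]$ is $P^{(m)}$ for all $m<n$.

A *hidden block model* has finitely many blocks $i$, each carrying a 1-type. Elements choose their blocks independently, with probabilities $p_i>0$. Pairs then choose their labels independently, with probabilities $w_{ijl}=w_{ji\bar l}$. Finally the blocks are forgotten. If distinct blocks carry distinct 1-types, the model is an *RBM*. Every mixture of hidden block models is projective by construction.

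**Cited results.** Besides standard concentration inequalities, we use three facts.

- (F1) In an infinite exchangeable 0/1 sequence the frequency of ones converges almost surely, and the limit is almost surely positive if a one occurs. This follows from de Finetti's theorem.
- (F2) For $q\ge2$, $\tau>0$ and large $n$, every graph with $n$ vertices and at least $\tau n^q$ cliques of size $q$ contains a complete $q$-partite graph with parts of size $\lfloor\tau^q\ln n\rfloor$ [12].
- (F3) The vectors of cardinalities of the unary predicates in the finite models of a C² sentence form an effectively computable semilinear set [1,8].

## 4 Quantified Markov Logic Networks: A Coloured Normal Form

Working outwards, split each quantifier over $y$ into the cases $y=x$ and $y\ne x$, and do likewise for quantifiers over $x$. This gives a finite list $\Psi$ of formulas
$$\psi(x)=\exists^{\ge m_\psi}y\,\bigl(y\neq x\wedge\chi_\psi(x,y)\bigr),\qquad m_\psi\ge1,$$
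where $\chi_\psi$ is a Boolean combination of atoms and earlier members of $\Psi$. Every formula of $\Phi$, including $\Gamma$, becomes a Boolean combination of atoms and members of $\Psi$. Sentences receive a dummy free variable. Put $K=1+\sum_\psi m_\psi$.

A *colour* $i$ is a 1-type $u(i)$ together with a subset of $\Psi$, and we write $\psi\in i$ for its members. A *colouring* of a world gives each element a colour with its own 1-type. The *true colouring* $c$ records which $\psi$ actually hold. A triple $(i,j,l)$ *serves* $\psi$ if $\chi_\psi(x,y)$ evaluates to true when $x,y$ have colours $i,j$ and label $l$.

**Lemma 1.** A colouring $z$ is the true colouring if and only if, for all $x$ and $\psi$,
$$\psi\in z_x\iff(z_x,z_y,l_{xy})\text{ serves }\psi\text{ for at least }m_\psi\text{ elements }y\ne x.$$

*Proof.* Use induction along $\Psi$. If $z$ is correct on the formulas before $\psi$, the right side says exactly that $\psi(x)$ holds. ∎

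**Proposition 1.** There are numbers $g_i\ge0$ and an isomorphism-invariant real function $h$ on coloured worlds with at most $k$ elements such that, for any element $x$ of $\omega$,
$$W(\omega)=g_{c_x}e^{H(\omega,c)},\qquad H(\omega,z)=\sum_{1\le|X|\le k}h\bigl((\omega,z)|_X\bigr).\tag{1}$$

*Proof.* The colour of any one element determines $\Gamma$ and the weighted sentences. Let $g$ be their joint factor. Group the groundings of the other formulas by the set $X$ of elements they use, and let $h$ be the sum of $\log\lambda_\phi$ over the true ones. ∎

Let $s_i$ and $t_{ijl}$ be the values of $e^h$ on coloured worlds with one and two elements.

**Definition 1.** A label $l$ is *free* for $(i,j)$ if every $\psi$ served by $(i,j,l)$ lies in $i$, and every $\psi$ served by $(j,i,\bar l)$ lies in $j$. Let $E_{ij}$ be the set of free labels, and put
$$f_{ij}=\sum_{l\in E_{ij}}t_{ijl}.$$
Let $S$ be a nonempty set of colours. An *$S$-pattern* is a coloured world with colours in $S$ and only free labels. A world is *$S$-regular* if its true colouring makes it an $S$-pattern using every colour of $S$. The set $S$ is *closed* if $g_i>0$ and $E_{ij}\neq\emptyset$ for all $i,j\in S$, and for all $i\in S$ and $\psi\in\Psi$,
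$$\psi\in i\iff(i,j,l)\text{ serves }\psi\text{ for some }j\in S,\ l\in E_{ij}.\tag{2}$$

**Saturated worlds.** Let $D$ be a finite nonempty set of classes, each with a 1-type, and let $\Lambda_{dd'}=\overline{\Lambda_{d'd}}$ be nonempty sets of labels. Consider a world divided into nonempty classes with these 1-types and with labels from these sets. It is *saturated* if every element of class $d$ has at least $K$ partners of class $d'$ with label $l$, for all $d,d'$ and $l\in\Lambda_{dd'}$.

Suppose the classes have linear size and the labels are drawn independently from fixed distributions with supports $\Lambda_{dd'}$. By the Chernoff bound, the world is saturated with probability $1-o(1)$. This remains true if the labels on a fixed finite part are prescribed.

**Lemma 2.** There are colours $\hat d$, for $d\in D$, such that $\Lambda_{dd'}\subseteq E_{\hat d\hat d'}$ and, in every saturated world, the elements of class $d$ have true colour $\hat d$. If some saturated world satisfies $\Gamma$, then $\hat D=\{\hat d:d\in D\}$ is closed.

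*Proof.* Give $\hat d$ the 1-type of $d$. Recursively along $\Psi$, put $\psi\in\hat d$ if and only if $(\hat d,\hat d',l)$ serves $\psi$ for some $d'$ and $l\in\Lambda_{dd'}$. This condition involves only earlier formulas. Freeness and (2) follow at once, and Lemma 1 gives the true colours. A saturated model of $\Gamma$ shows that $g>0$ on $\hat D$. ∎

**Cores.** If $S$ is closed, take $D=S$ and $\Lambda=E$. Then $\hat i=i$ by (2), so saturated $S$-patterns are $S$-regular. In particular, $g$ has a constant value $g_S$ on $S$.

Fix an $S$-regular world $\omega_S$, the *core*. For $i\in S$, pick a core element $x$ of colour $i$. The *link* of $i$ consists of the 1-type of $x$, the labels from $x$ to the other core elements, and a fixed label of $E_{ii}$ towards $x$ itself.

For an $S$-pattern $\eta$, form $\omega_S*\eta$ from the disjoint union by attaching each element of $\eta$ to the core through the link of its colour. All labels are free, and every element has enough serving partners in the core. By Lemma 1, $\omega_S*\eta$ is $S$-regular and the given colours are the true ones. Hence distinct patterns give distinct worlds.

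**Universal constraints.** If $\Gamma$ is universal, let $L_{uv}$ be the set of labels of its two-element models with 1-types $u,v$. For closed $S$, every $\omega_S*\eta$ satisfies $\Gamma$, so
$$E_{ij}\subseteq L_{u(i)u(j)}\qquad(i,j\in S).\tag{3}$$

A *clique* is a nonempty $V\subseteq U$ with $L_{uv}\ne\emptyset$ for all $u,v\in V$, including $u=v$. Lemma 2 with $D=V$ and $\Lambda_{uv}=L_{uv}$ gives a closed set $S_V$. It has one colour for each 1-type in $V$, and equality holds in (3). So the $S_V$-patterns are exactly the models of $\Gamma$ with 1-types in $V$.

If $\Phi$ is projective, the 1-types of any model of $\Gamma$ form a clique. Indeed, a 1-type $u$ that cannot occur twice satisfies $nP^{(1)}(u)\le1$ for every $n$, and so cannot occur at all.

## 5 Projectivity in Quantified Markov Logic Networks

Throughout this section we assume that **$\Gamma$ is universal or $k=2$**.

**Definition 2.** A closed set $S$ is *balanced* if $f_{ij}$ has the same value $b_S$ for all $i,j\in S$. In that case put $a_S=\sum_{i\in S}s_i$, and let $B_S$ be the hidden block model with blocks $S$ and
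$$p_i=s_i/a_S,\qquad w_{ijl}=\mathbf 1[l\in E_{ij}]\,t_{ijl}/b_S.$$
Let $(b,a)$ be the lexicographically largest pair $(b_S,a_S)$. The balanced sets attaining it are *dominant*. Put
$$G=\sum_{S\text{ dominant}}g_S,\qquad Q=\sum_{S\text{ dominant}}\frac{g_S}{G}B_S.$$

We will show that projectivity forces $P=Q$. The first step removes interactions among three or more elements.

**Lemma 3 (Reduction to pairs).** Let $\Phi$ be projective. There is a constant $C$ such that $P^{(n)}(\omega)\ge e^{-Cn^2}$ for all models $\omega$ of $\Gamma$. There are also constants $\kappa_3,\dots,\kappa_k$ such that, for every closed $S$, we have $h=\kappa_q$ on the $q$-element $S$-patterns.

*Proof.* If $k=2$, then $H=O(n^2)$ and there are $e^{O(n^2)}$ worlds, which proves the lemma. So let $\Gamma$ be universal and $k\ge3$.

An *$M$-fold blow-up* of a pattern $F$ replaces each element by a part of $M$ elements of the same colour. Labels between parts are copied from $F$, and labels within parts are free. Call a closed set $S$ *tame* if every $S$-pattern $F$ with between $3$ and $k$ elements has, for all large $M$, an $M$-fold blow-up $\eta$ with $P(\omega_S*\eta)\ge e^{-O(M^2)}$.

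*Step 1: consequences of tameness.* Let $S$ be tame. We show by downward induction on $q\ge3$ that $h$ is constant on the $q$-element $S$-patterns.

Let $F$ be such a pattern, with blow-up $\eta$ as above. For $J\subseteq[q]$, let $\eta_J$ consist of the parts indexed by $J$. By projectivity, $\log P(\omega_S*\eta_J)=O(M^2)$. Expand
$$\sum_{J\subseteq[q]}(-1)^{q-|J|}\log P(\omega_S*\eta_J)$$
using (1). The term of a set $X$ cancels unless $X$ meets all $q$ parts. The surviving sets of size $q$ contribute $M^qh(F)$. The larger sets contribute an amount independent of $F$, by induction, and so do the normalizing constants. Thus $M^q(h(F)-h(F'))=O(M^2)$ for any two such patterns, and $h(F)=h(F')$.

Call this constant $\kappa_{S,q}$, and put $\pi_S(n)=\sum_{q=3}^k\kappa_{S,q}\binom nq$. On $S$-regular worlds, $H=\pi_S(n)+O(n^2)$. Sub-patterns of blow-ups supply, for every large $n$, an $S$-regular world of probability $e^{-O(n^2)}$. Therefore $\log Z(n)=\pi_S(n)+O(n^2)$, and every $S$-regular world has probability $e^{-O(n^2)}$.

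*Step 2: each $S=S_V$ is tame.* Let $F$ have $q$ elements, and put $\delta=P(\omega_S*F)>0$. Take a domain consisting of the core positions and $q$ groups of $N$ further elements. In expectation, a fraction $\delta$ of the transversals of the groups induce $\omega_S*F$ together with the core positions. So with probability at least $\delta/2$, this fraction is at least $\delta/2$.

On that event, join two elements of different groups if both have the links, and their pair has the label, prescribed by $F$. This graph has at least $\delta N^q/2$ cliques of size $q$. For a suitable $N=e^{O(M)}$, (F2) gives a complete $q$-partite subgraph with parts of size $M$. Since the graph is $q$-partite, these parts lie one in each group.

There are at most $N^{qM}|L|^{qM^2}=e^{O(M^2)}$ choices for the parts and their inner labels. By exchangeability, one choice $\eta$ has $P(\omega_S*\eta)\ge e^{-O(M^2)}$. It satisfies $\Gamma$, so its inner labels are free.

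*Step 3.* Every model $\eta$ of $\Gamma$ is an $S_V$-pattern for some clique $V$. Hence $P^{(n)}(\eta)\ge P(\omega_{S_V}*\eta)\ge e^{-O(n^2)}$, which is the first claim. It implies that every closed set is tame. The polynomials $\pi_S$ then differ from each other by $O(n^2)$, so they coincide. ∎

For projective $\Phi$ we now divide $W$ and $Z(n)$ by $\exp\sum_{q\ge3}\kappa_q\binom nq$. For closed $S$, every $S$-regular world then has
$$W(\omega)=g_S\prod_xs_{c_x}\prod_{x<y}t_{c_xc_yl_{xy}}.\tag{4}$$

The next lemma shows that a typical world becomes regular once a small fraction of its elements is deleted.

**Lemma 4 (Large regular sub-worlds).** Let $\Phi$ be projective. There are a random world on $\mathbb N$ with marginals $P^{(n)}$ and a random closed set $\mathbf S$ for which the following holds almost surely. For every $\varepsilon>0$ there are a finite set $Y$, a set $Y'\supseteq Y$ of lower density at least $1-\varepsilon$, and a colouring $Y'\to\mathbf S$, such that

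- each colour of $\mathbf S$ has positive lower density, and
- every finite $X$ with $Y\subseteq X\subseteq Y'$ induces an $\mathbf S$-regular world whose true colouring is the given one.

*Proof. Step 1: most labels can be changed at bounded cost.* Let $\omega\models\Gamma$ have $n$ elements. By Lemma 1, at most $Kn$ pairs have labels that are not free. For each $x$ and $\psi\in c_x$, mark $m_\psi$ pairs that serve $\psi$ at $x$. At most $Kn$ pairs are marked. Giving free labels to any set of unmarked pairs preserves the true colouring, and hence $\Gamma$.

For an unmarked pair, let $\Delta_{xy}\ge0$ be the largest decrease of $H$ caused by giving that pair a free label, or $0$ if no decrease is possible. Make each of these maximizing changes independently with probability $\xi$. The expected decrease of $H$ is a polynomial in $\xi$ of degree at most $\binom k2$. By Lemma 3, its absolute value on $[0,1]$ is at most $Cn^2$. Its derivative at $0$ is $\sum\Delta_{xy}$. All norms on polynomials of bounded degree are equivalent, so $\sum\Delta_{xy}=O(n^2)$ uniformly in $\omega$.

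Thus for each $\delta>0$ there is a $T$ with the following property for large $n$. All but a fraction $\delta$ of the pairs can individually be given any free label without changing the colouring or decreasing $H$ by more than $T$.

Let $\tilde P_n$ be the law of $(\omega,c)$. Let $\mathcal A$ be a set of coloured worlds that does not depend on $l_{12}$ and on which $c_1=i$ and $c_2=j$. Setting $l_{12}$ to a fixed $l\in E_{ij}$ is at most $|L|$-to-one. With exchangeability, this gives
$$\tilde P_n(\mathcal A\cap\{l_{12}=l\})\ \ge\ \frac{e^{-T}}{|L|}\bigl(\tilde P_n(\mathcal A)-\delta\bigr).\tag{5}$$

*Step 2: passage to a limit.* Along a subsequence, all finite marginals of $\tilde P_n$ converge. The limit is an exchangeable law $\tilde P$ on coloured worlds on $\mathbb N$, and by projectivity its uncoloured marginals are the $P^{(n)}$. We continue to write $c$ for its colouring, which need not be true on any sub-world. Almost surely all labels are free.

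Inequality (5) passes to $\tilde P$ for events on finitely many coordinates. By approximation in measure, it holds for all events determined by the coordinates other than $l_{12}$. We obtain:

(∗) If $\tilde P(\mathcal A)>0$, the event $\mathcal A$ does not depend on $l_{xy}$, and $(c_x,c_y)=(i,j)$ on $\mathcal A$, then $\tilde P(\mathcal A\cap\{l_{xy}=l\})>0$ for all $l\in E_{ij}$.

Let $D$ be the random set of colours that occur. By (F1), each of them has positive density. In particular, $E_{dd'}\neq\emptyset$ for $d,d'\in D$.

*Step 3: an extension property.* We claim that almost surely, every finite $D$-pattern extending a finite coloured sub-world is realized over that sub-world.

Fix a pattern $F$ on $[m']$ and $m<m'$. A *copy* is a tuple of distinct elements outside $[m]$ whose colours, mutual labels and labels to $[m]$ are those of $(m+1,\dots,m')$ in $F$. Let $\mathcal A$ be the event that $[m']$ has the colours of $F$, but there is no infinite family of disjoint copies. This event does not depend on any single label.

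Suppose $\tilde P(\mathcal A)>0$. Applying (∗) one pair at a time shows that, with positive probability, $\mathcal A$ holds and $(m+1,\dots,m')$ is a copy. This contradicts (F1), applied to consecutive blocks of length $m'-m$. So $\tilde P(\mathcal A)=0$. The claim follows by exchangeability and a countable union, because every colour of $D$ occurs infinitely often.

*Step 4: the regular sets.* Apply Lemma 2 with $\Lambda=E$, and put $\mathbf S=\hat D$. Every finite $D$-pattern extends to a saturated one. By Step 3, each $[m]$ therefore lies in a finite saturated set $Y$. Almost surely all finite sub-worlds satisfy $\Gamma$, so $\mathbf S$ is closed.

Call $x>m$ *$m$-good* if, for all $d\in D$ and $l\in E_{c_xd}$, it has at least $K$ partners in $[m]$ of colour $d$ with label $l$. Adding finitely many $m$-good elements to $Y$ leaves it saturated, and hence $\mathbf S$-regular with true colouring $\hat c$.

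By (F1), the $m$-good elements have a density, which is nondecreasing in $m$. By exchangeability, its expectation is the probability that element $1$ has the required partners in $\{2,\dots,m+1\}$. This tends to $1$ by Step 3, so the density tends to $1$ almost surely. Take $m$ large, and let $Y'$ consist of $Y$ and the $m$-good elements. ∎

**Lemma 5 (Necessity).** If $\Phi$ is projective, then a balanced set exists, $Z(n)\sim Ga^nb^{\binom n2}$, and $P=Q$.

*Proof. Step 1: $\mathbf S$ is balanced.* Suppose $\mathbf S=S$ with positive probability. Fix a positive probability vector $\xi$ on $S$, and for each $n$ a colouring $z:[n]\to S$, with colour frequencies tending to $\xi$. Let $\rho_n$ be the probability under $P^{(n)}$ that the world is $S$-regular with true colouring $z$. Independent free labels with probabilities $t_{ijl}/f_{ij}$ give a saturated world with probability $1-o(1)$. So by (4),
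$$\rho_n=(1-o(1))\,\frac{g_S}{Z(n)}\prod_xs_{z_x}\prod_{x<y}f_{z_xz_y}.$$

By Lemma 4, there is an integer $R$ such that, with probability bounded away from zero for large $n$, the set $[Rn]$ contains an $S$-regular sub-world with the colour counts of $z$. A union bound over subsets and colourings shows that $2^{Rn}|S|^n\rho_n$ is bounded away from zero. Thus $\log\rho_n=O(n)$, and
$$\lim_n\frac{\log Z(n)}{n^2}=\frac12\sum_{i,j\in S}\xi_i\xi_j\log f_{ij}.$$
The left side does not depend on $\xi$, so the quadratic form is constant on the simplex. Evaluating it at the vertices and at the midpoints of the edges shows that all $f_{ij}$ are equal.

*Step 2: regular worlds behave like $B_S$.* Let $S$ be any balanced set. For $S$-regular $\omega$, equation (4) reads
$$W(\omega)=g_Sa_S^nb_S^{\binom n2}B_S(\omega,c),\tag{6}$$
where $B_S(\omega,c)$ is the joint probability of the world $\omega$ and the blocks $c$. A sample from $B_S$ is saturated with probability $1-o(1)$. Hence
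$$P^{(n)}(S\text{-regular})\sim g_Sa_S^nb_S^{\binom n2}/Z(n).\tag{7}$$
In particular, $P(\omega)\le2B_S(\omega)$ for all large $S$-regular $\omega$.

Fix a world $F$ on $[m]$. Let $\varphi(\omega)$ be the fraction of injections $[m]\to\omega$ that induce $F$. Changing the data at one element changes $\varphi$ by at most $m/n$. McDiarmid's inequality for $B_S$, exposing one element at a time, therefore gives
$$P^{(n)}\bigl(S\text{-regular and }|\varphi-B_S(F)|>\delta\bigr)\le4e^{-2\delta^2n/m^2}$$
for large $n$.

*Step 3: identification of the mixture.* Given $\delta>0$, choose $\varepsilon<\delta$ so small that the last bound, summed over all subsets of $[n]$ that omit at most $\varepsilon n$ elements, is still exponentially small. By Borel–Cantelli, almost surely for large $n$, every such subset that is $\mathbf S$-regular has $|\varphi-B_{\mathbf S}(F)|\le\delta$.

Lemma 4 provides such a subset, and restoring the omitted elements changes $\varphi$ by at most $m\varepsilon$. So the value of $\varphi$ on $[n]$ tends almost surely to $B_{\mathbf S}(F)$. Taking expectations gives
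$$P=\sum_S\Pr(\mathbf S=S)\,B_S.$$
A world is $S$-regular for at most one $S$. It follows that $P^{(n)}(S\text{-regular})\to\Pr(\mathbf S=S)$ for every balanced $S$. Summing (7) gives $Z(n)\sim Ga^nb^{\binom n2}$. Then (7) shows that $\Pr(\mathbf S=S)$ is $g_S/G$ for dominant $S$ and $0$ otherwise. ∎

Since $Q$ is projective by construction, we have proved the following.

**Theorem 1.** Suppose that $\Gamma$ is universal, or that every weighted formula has at most two free variables. Then $\Phi$ is projective if and only if it has a balanced set and, for every $n$,
$$P^{(n)}=\sum_{S\text{ dominant}}\frac{g_S}{G}\,B_S^{(n)}.$$

## 6 Relational Block Models

We now show that hidden blocks cannot occur when $\Gamma$ is universal. An *exponential sum* is a finite sum $\sum_j\alpha_j\beta_j^n$ with $\alpha_j$ real and $\beta_j>0$. The following lemma is proved in the Appendix.

**Lemma 6.** For finitely many indices $\nu$, let $\gamma_\nu>0$, let $T_\nu$ be a finite set, let $\sigma_\nu:T_\nu\to(0,\infty)$, and let $r_\nu:T_\nu^2\to[0,1]$ be symmetric. Suppose that
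$$\sum_\nu\gamma_\nu\sum_{(v_1,\dots,v_n)\in T_\nu^n}\ \prod_x\sigma_\nu(v_x)\prod_{x<y}r_\nu(v_x,v_y)\tag{8}$$
equals an exponential sum for large $n$. If $r_\nu(v,v)$, $r_\nu(v',v')$ and $r_\nu(v,v')$ are all positive, then $r_\nu(v,v')=1$.

**Lemma 7.** If $\Gamma$ is universal and $\Phi$ is projective, then every dominant set is $S_V$ for some clique $V$.

*Proof.* Let $S$ be balanced, with a core of size $n_0$. Let $\mathcal X_n$ be the event that the world on $[n_0+n]$ is $\omega_S*\eta$ for some $S$-pattern $\eta$. We compute its probability in two ways.

First, sum (4) over the labels and then over the colours of $\eta$. For a constant $\vartheta>0$, this gives
$$P(\mathcal X_n)=W(\omega_S)\,\vartheta^n\,b_S^{\binom n2}/Z(n_0+n).\tag{9}$$

Second, use Theorem 1. Let $\nu$ specify a dominant set $S'$ and an assignment of its blocks to the core. Let $\gamma_\nu$ be the joint probability of $\nu$ and $\omega_S$, and discard $\nu$ if this is zero. For $(i,d)\in S\times S'$, let $\sigma_\nu(i,d)$ be the conditional probability that a new element has block $d$ and the link of $i$. Let $T_\nu$ be the support of $\sigma_\nu$. Then $P(\mathcal X_n)$ has the form (8), with
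$$r_\nu\bigl((i,d),(j,d')\bigr)=\sum_{l\in E_{ij}}w_{dd'l}.$$

Apply this first to $S=S_{\{u\}}$, for a one-element clique $\{u\}$. This set is trivially balanced, and $r_\nu\equiv1$ by (3). So (9) is a positive exponential sum. Since $Z(n)\sim Ga^nb^{\binom n2}$, we get $b_S=b$. It follows that $b^{\binom n2}/Z(n)$ is an exponential sum for large $n$.

Now let $S$ be dominant. By the previous paragraph, (9) is an exponential sum for large $n$, so Lemma 6 applies. Suppose that $l_0\in L_{u(i)u(j)}\setminus E_{ij}$ for some $i,j\in S$, and pick $l_1\in E_{ij}$.

Attach to $\omega_S$ two sets $I,J$ of $M$ new elements each, with the links of $i$ and $j$ respectively. Use labels of $E_{ii}$ inside $I$ and of $E_{jj}$ inside $J$. Let $C_0$ be the number of all colours. Label $I\times J$ with $l_0$ and $l_1$ so that both occur between any two subsets of size at least $M/C_0$. For large $M$ this is possible, since a random choice fails with probability at most $4^M2^{1-(M/C_0)^2}$.

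This world satisfies $\Gamma$, so some $B_{S'}$ generates it with some assignment of blocks. Let $\nu$ record $S'$ and the blocks of the core. Let $d$ and $d'$ be the most frequent blocks in $I$ and $J$, and put $v=(i,d)$ and $v'=(j,d')$. The labels inside $I$ and $J$ show that $r_\nu(v,v)>0$ and $r_\nu(v',v')>0$. Both $w_{dd'l_0}$ and $w_{dd'l_1}$ are positive, so $0<r_\nu(v,v')<1$. This contradicts Lemma 6.

Hence equality holds in (3). Let $V$ be the set of 1-types of $S$. Then (2) is the recursion that defines $S_V$, and induction along $\Psi$ gives $S=S_V$. ∎

**Theorem 2.** Let $\Gamma$ be universal. Then $\Phi$ is projective if and only if there are positive numbers $\alpha_V$, $p_u$ and $w_{uvl}=w_{vu\bar l}$ (for $l\in L_{uv}$) such that
$$P=\sum_{V\text{ maximal clique}}\alpha_V\,\mathrm{RBM}(V,p,w).\tag{10}$$
Here $\sum_V\alpha_V=1$, and for every maximal clique $V$ we require $\sum_{u\in V}p_u=1$ and $\sum_{l\in L_{uv}}w_{uvl}=1$ for $u,v\in V$. The parameters $p$ and $w$ do not depend on $V$.

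*Proof.* The mixture (10) is projective. Conversely, let $\Phi$ be projective. By Theorem 1 and Lemma 7, $P=\sum\alpha_VB_{S_V}$, where the sum runs over the cliques with $S_V$ dominant and $\alpha_V=g_{S_V}/G$. Each $B_{S_V}$ is an RBM with parameters $p^V,w^V$, and its support consists of all models of $\Gamma$ with 1-types in $V$. Every maximal clique occurs in the sum, since a model using all its 1-types has positive probability.

If $V$ occurs and $\omega$ is $S_V$-regular, then (6) gives
$$\frac{Ga^nb^{\binom n2}}{Z(n)}\,\alpha_VB_{S_V}(\omega)=P(\omega)=\sum_{V'\supseteq V}\alpha_{V'}B_{S_{V'}}(\omega).$$
Taking $V$ maximal shows that $Z(n)=Ga^nb^{\binom n2}$ for large $n$. The same equation then shows that no non-maximal clique occurs.

It remains to show that the parameters agree where cliques overlap. Let $\{u,v\}$ be a clique, $S=S_{\{u,v\}}$ and $l,l'\in L_{uv}$. Take three worlds $\omega_S*\eta$ that differ only on two disjoint pairs with 1-types $(u,v)$, labelled $(l,l)$, $(l,l')$ and $(l',l')$. By (4), their probabilities form a geometric progression. They also equal
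$$\sum_{V\ni u,v}\beta_V\bigl(w^V_{uvl'}/w^V_{uvl}\bigr)^j,\qquad j=0,1,2,$$
with $\beta_V>0$. Equality in the Cauchy–Schwarz inequality shows that the ratio does not depend on $V$. By normalization, neither does $w^V_{uvl}$.

Finally take $S=S_{\{u\}}$. For large $n$, (9) is now a single exponential. It is also a positive combination of the terms $(\zeta p^V_u)^n$ over $V\ni u$, where $\zeta$ is the product of the $w$'s along the link. So $p^V_u$ does not depend on $V$. ∎

Without a hard constraint, $U$ is the only maximal clique. Write $S^*=S_U$. These are the colours of the elements of a large uniformly random world. For any world $\omega$, let $c^*$ give each element the colour in $S^*$ with its 1-type, and put
$$W^*(\omega)=g_{S^*}e^{H(\omega,c^*)}.$$
Thus $W^*$ is the weight obtained by replacing each formula with its almost sure quantifier-free equivalent.

**Theorem 3.** For an MLN of BC² formulas without a hard constraint, the following are equivalent.

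1. It is projective.
2. It defines an RBM.
3. The following three conditions hold:
   - (i) for $3\le q\le k$, the function $h$ is constant on the $q$-element $S^*$-patterns;
   - (ii) $f_{ij}=f_{i'j'}$ for all $i,j,i',j'\in S^*$;
   - (iii) $W(\omega)/W^*(\omega)$ depends only on the size of $\omega$.

*Proof.* Under (i) and (ii), $W^*$ is proportional to the RBM $B_{S^*}$ at each domain size. So 3 implies 2, and 2 implies 1.

If the MLN is projective, Lemma 3 gives (i). By the proof of Theorem 2, $S^*$ is the only dominant set. This gives (ii) and $P=B_{S^*}$, and (iii) follows. ∎

## 7 Comparison with the Quantifier-Free Characterization

For a quantifier-free two-variable MLN, $\Psi$ is empty, colours are 1-types and all labels are free. Conditions (i) and (iii) hold trivially, and Theorem 3 becomes the main theorem of [11]. The following examples show what changes beyond that case.

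**Example 1 (Condition (iii) is needed).** Give $\exists y\,R(x,y)$ a weight $\lambda\neq1$. Then $W^*=\lambda^n$, so (i) and (ii) hold. Condition (iii) fails, so the MLN is not projective.

**Example 2 (Mixtures are needed).** Take only the hard constraint $\forall x\forall y\,(A(x)\leftrightarrow A(y))$. There are two equally likely worlds of each size, so the MLN is projective. It is not an RBM. Reading the constraint as a zero weight in the criterion of [11] would give $f_{12}=0\ne f_{11}$.

**Example 3 (Hidden blocks are needed).** Write $R$ for $R_1\vee R_2$. Let $\Gamma$ say that $R$ is irreflexive and symmetric, and that no $x$ satisfies both $\exists y\,R_1(x,y)$ and $\exists y\,R_2(x,y)$. Give $\forall y\,\neg R(x,y)$ the weight $\lambda=2$.

Compare this with the following hidden block model. Each element picks block 1 or 2 uniformly, and each pair is active with probability $1/2$. On an active pair, an endpoint in block $i$ sends an $R_i$-edge to the other endpoint. A model of $\Gamma$ with $j$ isolated elements then has probability $2^{j-n-\binom n2}$. This is the distribution of the MLN, which is therefore projective.

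Only one 1-type occurs. In any mixture of RBMs, the events $R_1(1,2)\wedge R_2(1,3)$ and $R_1(1,2)\wedge R_2(3,4)$ would thus be equally likely. Here their probabilities are $0$ and $1/16$.

**Example 4 (Three-variable hard constraints).** The axioms of a linear order, taken as a hard constraint, give the uniformly random order, which is projective. A hidden block model on tournaments produces a directed triangle inside one block with positive probability. So Theorem 1 does not extend to hard constraints with three variables.

## 8 Deciding Projectivity

In this section there is no hard constraint, the $\lambda_\phi$ are rationals written in binary, and $W$ is the weight (1) without rescaling.

**Theorem 4.** Projectivity is

- (a) coNEXPTIME-complete for MLNs of FO² formulas, and also for MLNs of BC² formulas without counting quantifiers;
- (b) decidable for MLNs of C² formulas;
- (c) undecidable for MLNs of FO³ formulas.

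*Proof. Lower bounds.* Given a sentence $\theta$ and a fresh unary predicate $A$, give $\theta\wedge\forall x\,A(x)$ the weight $2$. This sentence holds in at most a fraction $2^{-n}$ of the worlds, so the total variation distance between $P^{(n)}$ and the uniform distribution tends to $0$. Hence the MLN is projective if and only if every $P^{(n)}$ is uniform. This holds if and only if $\theta$ has no finite model. Finite satisfiability is NEXPTIME-hard for FO² and undecidable for FO³ [2,5].

For the upper bounds we use Theorem 3. Conditions (i) and (ii) are finite checks that take exponential time. Put $\Delta=\log(W/W^*)$. It vanishes on $S^*$-regular worlds. These exist in all sizes $n\ge n_1$, where $n_1$ is polynomial in $|U|$, $|L|$ and $K$. So (iii) says that $\Delta$ is constant on each size below $n_1$ and zero on all other worlds.

*Upper bound in (a).* All $m_\psi$ equal $1$, so every label in every world is free. Suppose $\Delta(\omega)\ne0$ and $|\omega|\ge n_1$. We find such a world of exponential size. A violation of (iii) can then be guessed and checked in exponential time.

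Call an element a *king* if no other element has its colour. If all elements are kings, then $\omega$ is already small. Otherwise, select one non-king of each remaining colour. For each king $x$ and each $\psi\in c_x$, also select a non-king serving $\psi$ at $x$, if there is one.

Add disjoint sets $Y_1,\dots,Y_{k+1}$, each containing $M\ge n_1$ copies of every selected element. A copy has the colour of its original and the same labels to the kings. Choose the remaining new labels to be free, in such a way that every non-king, old or new, has in each $Y_j$ a partner of every non-king colour with every free label. An exponential $M$ suffices: make the choice directly for each old element, and at random among the copies.

For a set $X$ of old non-kings and $J\subseteq[k+1]$, consider the sub-world on the kings, $X$, and the $Y_j$ with $j\in J$. Let $d(X,J)$ be the expression for $\Delta$ given by (1), evaluated with the assigned colours in place of $c$. If $J\ne\emptyset$, these colours are the true ones by Lemma 1, so $d(X,J)$ is the actual value of $\Delta$.

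Suppose $d(X,J)=0$ whenever $|X|\le k$ and $J\ne\emptyset$. No set of at most $k$ elements meets all the $Y_j$, so $\sum_J(-1)^{|J|}d(X,J)=0$. Hence $d(X,\emptyset)=0$ for $|X|\le k$. Now $d(X,\emptyset)$ is a multilinear polynomial of degree at most $k$ in the indicator vector of $X$, so it vanishes identically. Taking $X$ to be all old non-kings gives $\Delta(\omega)=0$, a contradiction. Thus one of the exponential-size worlds with $|X|\le k$ and $J\neq\emptyset$ has $\Delta\ne0$.

*Decidability in (b).* Here
$$\Delta(\omega)=\gamma_{c_1}+\sum_x\sigma_{c_x}+\sum_{x<y}\delta_{c_xc_yl_{xy}},$$
with coefficients that are integer combinations of the $\log\lambda_\phi$. The *kind* of an ordered pair $(x,y)$ is $(c_x,c_y,l_{xy})$. A pair of kind $(i,j,l)$ is *spare* if $x$ begins more than $K$ pairs of this kind and $y$ begins more than $K$ pairs of kind $(j,i,\bar l)$. By Lemma 1, the label of a spare pair is free, and replacing it by another free label preserves the true colouring.

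Divide the worlds of size at least $n_1$ into finitely many C²-definable classes, according to which colours and which kinds of spare pairs occur. Discard the empty classes using (F3). If a class has spare kinds $(i,j,l)$ and $(i,j,l')$ with $\delta_{ijl}\ne\delta_{ijl'}$, then one replacement changes $\Delta$, and (iii) fails.

Otherwise, for each class, let $\delta_{ij}$ be the common value on the spare kinds, or $0$ if there are none. The last sum in $\Delta$ becomes
$$\sum_{x<y}\delta_{c_xc_y}+\sum_{x<y\text{ not spare}}\bigl(\delta_{c_xc_yl_{xy}}-\delta_{c_xc_y}\bigr).$$
Count a non-spare ordered pair $(x,y)$ at $x$ if $x$ begins at most $K$ pairs of its kind, and at $y$ otherwise. Each element receives a bounded, C²-definable count. So on each class, $\Delta$ is a quadratic polynomial in the cardinalities of finitely many C²-definable sets.

Name these sets by fresh predicates. By (F3), their cardinality vectors form a computable finite union of sets $v_0+\mathbb Nv_1+\dots+\mathbb Nv_t$. Substitute each parametrization into the polynomial and test whether all coefficients vanish. Each coefficient is a rational combination of logarithms of rationals, so the test is effective. ∎

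## 9 Conclusion

Over unary and binary predicates, quantified C² subformulas and additional free variables do not enlarge the class of projective MLNs with finite weights: it consists of RBMs. Hard constraints do enlarge it. Universal ones produce mixtures, and general two-variable ones produce hidden blocks.

We have not characterized projectivity when the quantified subformulas themselves need three variables. By Theorem 4, no decidable criterion exists there. We also leave open the decidability of the condition in Theorem 1 beyond the cases of Theorem 4, and whether Theorem 1 holds when many free variables are combined with a non-universal hard constraint.

## Appendix

### A.1 Proof of Lemma 6

We omit the index $\nu$ where it is clear. Call $J\subseteq T_\nu$ *flat* if $r\equiv1$ on $J\times J$, including the diagonal. By inclusion–exclusion, the tuples whose set of values is a given flat $J$ contribute
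$$\gamma_\nu\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}\Bigl(\sum_{j\in J'}\sigma(j)\Bigr)^n$$
to (8). So the contribution $R(n)$ of the tuples with a non-flat set of values is also an exponential sum for large $n$.

Suppose the conclusion fails for $v,v'$. The tuples with value set $\{v,v'\}$ show that $R(n)>0$ for $n\ge2$. Hence
$$R(n)\sim\alpha\beta^n\quad\text{for some }\alpha,\beta>0.\tag{11}$$

Call $(J,o)$ *admissible* if $J\subseteq T_\nu$ is nonempty and flat, $o\in T_\nu$, the set $J\cup\{o\}$ is not flat, and $r(o,j)>0$ for all $j\in J$. Put
$$\beta(J,o)=\sum_{j\in J}\sigma(j)\,r(o,j).$$
Let $\beta_*$ be the maximum of these numbers over all $\nu$ and all admissible pairs, or $0$ if there are none.

*Upper bound.* Take a tuple of positive weight whose set of values is not flat. Let $J_0$ be the set of values that occur at least $n^{2/3}$ times. It is nonempty for large $n$. If $J_0$ is not flat, then $\Omega(n^{4/3})$ of the factors $r$ are bounded away from $1$. All such tuples together contribute $e^{-\Omega(n^{4/3})}$.

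If $J_0$ is flat, extend it to a maximal flat subset $J$ of the set of values, and choose a value $o\notin J$. Then $(J,o)$ is admissible. Only $O(n^{2/3})$ positions carry values outside $J$, so their locations, values and $\sigma$-factors account for a factor $e^{o(n)}$. Keep the factors $r$ between one position with value $o$ and the positions with values in $J$, and bound all other factors $r$ by $1$. Summing over the values in $J$ gives
$$R(n)\le e^{o(n)}\beta_*^n+e^{-\Omega(n^{4/3})}.$$
By (11), $0<\beta\le\beta_*$.

*Lower bound.* Choose an admissible $(J,o)$ attaining $\beta_*$. Consider the tuples with exactly one entry $o$ whose other entries have value set $J$. They contribute
$$(1-o(1))\,\gamma_\nu\,n\,\sigma(o)\,\beta_*^{\,n-1}$$
to $R(n)$. Therefore $R(n)/\beta^n\to\infty$, which contradicts (11). ∎
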